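# Optimal Sparse Partition Trees for Nearest Neighbor Search

Claude

*Autonomous unpublished manuscript*

## Abstract

A randomized partition tree answers a nearest neighbor query by inspecting one leaf, and it is cheap to store when each split involves few coordinates. Existing sparse versions rotate the data and aim to retain the guarantee of the dense random projection tree. We determine the best guarantee attainable at a given sparsity. Suppose each split reads at most $s$ coordinates, and the nearest of the $n$ data points is $c$ times closer to the query than the rest. For $s$ up to a constant multiple of $\min(c^2,\log n/\log\log n)$, the optimal worst-case success probability is $n^{-\Theta(1/(c\sqrt s))}$. A new tree attains this rate in the original coordinates, in every dimension. The matching lower bound allows arbitrary data-dependent splits, unbounded depth, and any orthogonal preconditioner, even one fitted to the data. Thus rotation does not change the order of the optimal exponent, and $\Theta(c^2)$ coordinates per split are necessary and sufficient to reach the exponent $O(1/c^2)$ of locality sensitive hashing.

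## 1 Introduction

Nearest neighbor search asks for a data structure on a set $S$ of $n$ points in $\mathbb R^d$ that quickly finds the point closest to a query $q$. Trees and hash tables both do this by partitioning space and scanning the cell of $q$. With $L$ trees of leaf size $n_0$, at most $Ln_0$ points are scanned. The number of trees needed is governed by the probability that one tree keeps $q$ with its nearest neighbor.

Dasgupta and Sinha [5] bounded this probability for the random projection tree (RP-tree). If the nearest neighbor is $c$ times closer than all other points, their bound on the failure probability is $O(\log n\log c/c)$. Each node of an RP-tree stores $d$ numbers. Sinha and Keivani [16] showed that after a randomized Hadamard transform, $O(\epsilon^{-2}\log(nd/\delta)\log(1/\delta))$ coordinates per node retain essentially the same guarantee, up to errors controlled by $\epsilon$ and $\delta$. Ram and Sinha [14] obtained the RP-tree guarantee for a $k$-d tree on randomly rotated data.

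Less is known without rotation. Work on explainable clustering [11, 10] gives axis-parallel trees with expected approximation ratio $O(\log^{5/4}n\log\log n)$. The lower bounds of Panigrahy [12] and of Bazzani and Dasgupta [4] concern the classical median $k$-d tree. For that tree, Panigrahy's bound gives success probability $n^{-\Omega(1/c)}$. By contrast, hashing with dense partitions achieves $n^{-O(1/c^2)}$ [1], which is the optimal order even for data-dependent hashing [2].

These results leave open how much accuracy a given sparsity can buy, and whether rotating the data buys any more. We answer both questions. Our contributions are as follows.

- We construct a tree whose splits read at most $s$ of the original coordinates and whose success probability is $n^{-O(1/(c\sqrt s))}$ (Theorem 1). It occupies $O(sn)$ words and has a potential function guarantee like that of the RP-tree, with the potential divided by $\sqrt s$.
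- We prove that no tree whose splits read $s$ coordinates can guarantee more than $O(n^{-\Omega(1/(c\sqrt s))})$ (Theorem 5). This holds after any orthogonal change of basis, so it covers the trees of [16]. It extends to trees that replicate data points.
- It follows that optimal forests have $n^{\Theta(1/(c\sqrt s))}$ trees, and that a single tree suffices exactly when $c=\Omega(\log n/\sqrt s)$ (Corollary 6).

Section 2 defines the model and the new tree. Section 3 analyzes the tree, Section 4 proves the lower bound, and Section 5 concludes. Auxiliary lemmas are stated at the ends of Sections 3 and 4 and proved in the supplementary material. Norms are Euclidean unless indicated, and $C$ denotes an absolute constant that may change between occurrences.

## 2 Sparse Partition Trees

### 2.1 Overview

A *partition tree* is a finite binary tree with a Borel yes/no test at each internal node. Each leaf stores the data points routed to it, at most $n_0<n$ of them. The tree is *$s$-sparse* if each test depends on at most $s$ coordinates. Multiway splits on $s$ coordinates can be simulated by such tests. In a *preconditioned* tree the tests are applied to $Ux$, for one orthogonal $d\times d$ matrix $U$.

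List the data as $x_{(1)},\dots,x_{(n)}$ by increasing distance from $q$, and let $\phi_i=\|q-x_{(1)}\|/\|q-x_{(i)}\|$. The tree *succeeds* if the leaf reached by $q$ stores $x_{(1)}$. The *gap* of $q$ is $1/\phi_{n_0+1}$.

The analysis in [5] uses the potential $\Phi_m=\frac1m\sum_{i=2}^m\phi_i$. It bounds the failure probability by the sum of $\Phi_m\ln(2e/\Phi_m)$ over a geometric sequence of sizes $m$ between $n_0$ and $n$. We use
$$\Psi=\sum_{i=1}^n\frac{\phi_{\max(i,\,n_0+1)}}{i}.$$
If the gap is at least $c$, then $\Psi\le(1+\ln n)/c$. Since $\phi_m\le2\Phi_m$ for $m\ge2$, we also have, for $n_0\ge2$,
$$\Psi\le2(1+\ln n_0)\Phi_{n_0}+2\sum_{j\ge0:\;2^jn_0<n}\Phi_{2^jn_0}.$$

### 2.2 Ratio tree

The tree is built in *phases*. A phase divides a set $X$ of diameter $R$ into groups of diameter at most $R/2$. Fix $z\in X$, and give each $x\in\mathbb R^d$ the $2d+1$ nonnegative weights
$$w_0(x)=R^2,\qquad w_{i,+}(x)=(x_i-z_i)_+^2,\qquad w_{i,-}(x)=(z_i-x_i)_+^2 .$$
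A *word* $I$ is a finite sequence of weight indices, and $w_I(x)$ is the product of the corresponding weights. The empty word has weight 1. Every test has the form
$$w_I(x)>\theta\,w_J(x),$$
and we call $J$ its *reference*. Let $k$ be the largest power of two not exceeding $\max(1,s/2)$. Then $s/4\le k\le s$.

**Algorithm 1** Ratio tree

```
function MakeTree(X)
 1: if |X| ≤ n0, return a leaf storing X
 2: R = diameter of X;  z = any point of X;  T = ⌈256 ln|X| / k⌉
 3: start with the single group X and the empty reference
 4: if k > 1 then                                        (warm-up)
 5:    split X by Draw(X, ∅, 1); each group takes its word as reference
 6:    for ℓ = 1, 2, 4, ..., k/2 do
 7:       split each group Y, with reference J, by Draw(Y, J, ℓ);
          a new group with word I takes the concatenation JI as reference
 8: repeat T times                                       (main draws)
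 9:    split each group Y, with reference J, by Draw(Y, J, k);
       the new groups keep the reference J
10: if a group has diameter > R/2, discard this phase and go to line 3
11: attach MakeTree(Y) to each group Y
```

**Algorithm 2** Function Draw for the ratio tree

```
function Draw(Y, J, ℓ)
 1: Take a fresh Poisson process of atoms (I, θ, t), with unit intensity
    on (θ, t) ∈ (0,∞)² for each word I of length ℓ.
    An atom accepts x if w_I(x) > θ w_J(x).
 2: Assign each x ∈ Y to its accepting atom of least t. Points assigned
    to the same atom form a group, whose word is that atom's I.
 3: Arrange the atoms used, by increasing t, in a chain of tests. Each test
    sends accepted points to its group and passes on the others.
    Omit the last test and send whatever remains to the last group.
```

Every $x\in Y$ has $w_J(x)>0$. Hence atoms accepting $x$ arrive at a finite positive rate, and Draw is well defined.

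For $s\le3$ the tests are axis-parallel cuts. For $s\ge4$ they read at most $2k\le s$ coordinates. Each test has data on both sides, so there are fewer than $n$ tests, of $O(s)$ words each. For fixed $s$ the tree can be built in expected polynomial time, by generating only atoms that accept an unassigned point.

The tree need not be balanced. However, the tests in a chain that share a word have decreasing thresholds, so a chain can be traversed with one binary search per word. For $s\le\ln n$, routing a query takes time $O((2d+1)^k\log^2n\,\log 2\Delta)$, where $\Delta$ is the ratio of the largest to the smallest distance in $S$. This is $n^{o(1)}$ when $s$ is fixed and $d,\log\Delta\le n^{o(1)}$.

## 3 Analysis of the ratio tree for nearest neighbor search

### 3.1 Proof sketch

Normalize the weights to a distribution $P_x=w(x)/\|w(x)\|_1$. A draw assigns $x$ a word with law $P_x^\ell$, the $\ell$-fold product. This is correlated sampling [8, 7]. For $\ell=1$ the cuts have the quadratic distribution used by Makarychev and Shan [11].

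Distant points share a word of length $k$ with probability $e^{-\Omega(k)}$, so $O(\log n/k)$ draws halve the diameter. For points at distance $r$, the product laws differ by only $O(\sqrt k\,r/R)$ in total variation. This square-root saving is familiar from parallel repetition [3].

The obstacle is that normalizing $w(x)$ requires all $d$ coordinates. References remove it. When $I$ and $J$ both have length $\ell$, the normalization cancels:
$$\frac{w_I(x)}{w_J(x)}=\frac{P_x^\ell(I)}{P_x^\ell(J)}.\tag{1}$$
Moreover, a reference sampled by a data point has nearly the same probability under a nearby query. The warm-up builds such a reference by repeated doubling.

### 3.2 Proof of the upper bound

**Theorem 1.** *Let $S\subset\mathbb R^d$ be any set of $n$ points, and let $q$ have gap at least $c\ge2^{16}\sqrt s$. The $s$-sparse ratio tree succeeds with probability at least*
$$\exp\left(-C\left(\frac{\Psi}{\sqrt s}+\frac{\sqrt s}{c}\right)\right).$$
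*In particular, for $s\le\ln n$ it succeeds with probability at least $n^{-C/(c\sqrt s)}$.*

*Proof.* Let $p=x_{(1)}$ and $r=\|q-p\|$. The case $r=0$ is trivial. Let $X_0\supset X_1\supset\cdots$ be the sets containing $p$ on which phases are run, with sizes $m_j>n_0$ and diameters $R_j$.

The set $X_j$ contains a point at distance at least $r/\phi_{m_j}\ge2r$ from $q$. Therefore $r/R_j\le2\phi_{m_j}\le2/c$, and Lemma 4 applies. Given the past, phase $j$ keeps $q$ with $p$ with probability at least $e^{-\kappa_j}$, where
$$\kappa_j=\frac{Cr}{R_j}\cdot\frac{\ln m_j+s}{\sqrt s}.$$

The diameters at least halve in each phase. So for every $i$,
$$\sum_{j:\,m_j\ge i}\frac r{R_j}\le4\phi_{\max(i,n_0+1)}.$$
Using $\ln m_j\le\sum_{i\le m_j}1/i$, we find that, surely,
$$\sum_j\kappa_j\le\kappa:=4C\left(\frac\Psi{\sqrt s}+\frac{\sqrt s}c\right).$$

Multiply the indicator that $q$ is still with $p$ after $j$ phases by $\exp(\kappa_0+\dots+\kappa_{j-1})$. The expectation of this product is nondecreasing in $j$, and there are at most $n$ phases. Hence $e^\kappa\Pr(\text{success})\ge1$. The last assertion follows from $\Psi\le(1+\ln n)/c$. ∎

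Approximate search needs no assumption on the query.

**Corollary 2.** *Let $n_0=1$, $s\le\ln n$ and $c\ge2^{16}\sqrt s$. For every $q$, with probability at least $n^{-C/(c\sqrt s)}$, the leaf of $q$ stores a point within distance $(c+1)\|q-x_{(1)}\|$ of $q$.*

*Proof.* Apply the preceding argument only to phases with $R_j\ge cr$, for which $\sum_jr/R_j\le2/c$. If $q$ stays with $p$ through these phases, it enters a subtree whose points are all within $cr$ of $p$. Every leaf is nonempty. ∎

The next two lemmas analyze one draw and one phase.

**Lemma 3.** *Consider* Draw$(Y,J,\ell)$ *in a phase of diameter $R$.*

*(a) The word assigned to $x\in Y$ has law $P_x^\ell$, whatever the reference.*

*(b) Points $x,y\in Y$ with $\|x-y\|>R/2$ enter the same group with probability at most $e^{-\ell/64}$.*

*(c) Let $p\in Y$ and $\|q-p\|=r$. Call the draw* good *if $w_J(q)>0$ and the first atom accepting $p$ or $q$ accepts both. A good draw routes $q$ to the group of $p$. The probability $\pi(J)$ that the draw is not good does not depend on $Y$. It is at most $2r/R$ when $J$ is empty and $\ell=1$. For references of length $\ell$,*
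$$\mathbb E_{J\sim P_p^\ell}\,\pi(J)\le4\sqrt\ell\,r/R.$$

**Lemma 4.** *Let $X$ have $m\ge2$ points and diameter $R$. Let $p\in X$ and $r=\|q-p\|\le R/(2^{15}\sqrt s)$. A phase on $X$ routes $q$ to the group of $p$ with probability at least*
$$\exp\left(-\frac{Cr}R\cdot\frac{\ln m+s}{\sqrt s}\right).$$

## 4 Limits of sparse partition trees

### 4.1 Proof sketch

Say that $A\subset\mathbb R^d$ has *width $s$* if every $x\notin A$ has a *witness*: a set of at most $s$ coordinates such that no point agreeing with $x$ on them lies in $A$. Every cell of an $s$-sparse tree has width $s$.

We show that small cells of width $s$ are unstable under Gaussian noise, which has the same law in every orthonormal basis. A Fourier comparison replaces Gaussian noise of size $\delta$ per coordinate by noise that moves about a $1/s$ fraction of the coordinates by $\pm\delta\sqrt s$. Call a coordinate *pivotal* at a point if one such move takes the point out of its cell. By isoperimetry, a typical pair that stays in one cell has many pivotal coordinates.

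This is not yet enough. Witnesses can overlap, so one move may compensate for many pivotal moves. We therefore examine the pair from both ends. Seen from one end, the noise very likely contains many pivotal moves, none lying in the witness of another. Seen from the other end, all of these moves are needed to get back into the cell, and a counting argument makes that exponentially unlikely. The counting is in the style of the satisfiability coding lemma [13] and Razborov's proof of the switching lemma [15]. Finally, as in [2], we pass from a distribution to a finite dataset by uniform convergence.

### 4.2 Proof of the lower bound

Let $\mathcal B$ be the ball of radius $5\sqrt d$ about the origin. Call $A$ *small* if $\mathrm{vol}(A\cap\mathcal B)\le25^{-d}$, and *large* otherwise. A ball of radius $\rho\sqrt d$ has volume at most $(2\pi e\rho^2)^{d/2}$. Thus at most $e^{7d}$ large sets can be pairwise disjoint.

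**Theorem 5.** *Let $1\le s\le\ln n/(40\ln\ln n)$ and $c\ge\sqrt s$. There are a set $S$ of $n$ points in dimension $d=O(\log n)$ and a distribution on queries satisfying $\|q-x_{(2)}\|\ge c\|q-x_{(1)}\|$, with the following property. Every preconditioned $s$-sparse tree with leaf size at most $\sqrt n$ succeeds with probability at most*
$$C\,n^{-1/(Cc\sqrt s)}.$$
*The tests and the preconditioner may depend arbitrarily on $S$. If each data point may be stored in up to $L$ arbitrarily chosen leaves, the bound holds with an additional factor $\sqrt L$.*

*Proof.* We prove the statement with $L$. We may assume that $\ln n/(c\sqrt s)$ exceeds a large constant, since otherwise the bound is trivial. In particular, $n$ is large and $c\le\ln n$. Let $d$ be the power of two in $(\ln n/56,\ln n/28]$, and set
$$a=e^{-60},\qquad\delta=\frac a{4c},\qquad\Lambda=\frac{\delta d}{\sqrt s}.$$
Then $\Lambda=\Theta(\ln n/(c\sqrt s))$, $\delta^2d\le a\Lambda$, and $n^{-1/4}\le e^{-7d}\le e^{-\Lambda}$.

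**Step 1: the instance.** Draw $p_1,\dots,p_n$ independently from $N(0,(1-\delta^2/2)I)$. Call $p_j$ *usable* if $\|p_j\|\le3\sqrt d$ and no other data point is within $a\sqrt d$ of it. A point is unusable with probability at most $1/9+n(2ea^2)^{d/2}\le1/8$. With probability at least $3/4$, at least half the points are usable.

A *raw query* is $q=p_j+\delta g$, where $j$ is uniform and $g$ is standard Gaussian. The distribution in the theorem is that of a raw query conditioned on $p_j$ being usable and $\|g\|\le2\sqrt d$. When half the points are usable, this event has probability at least $3/8$. On it, $q\in\mathcal B$ and $\|q-p_j\|\le a\sqrt d/(2c)$, while every other point is at distance at least $a\sqrt d/2$ from $q$. For raw queries, success will mean reaching a leaf that stores $p_j$.

**Step 2: discretizing the tests.** Call a tree *coarse* if each axis is divided into at most $(\ln n)^3$ intervals and its tests depend only on the intervals containing the coordinates of $Uq$.

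Given any tree, first clip the coordinates of $Uq$ to $[-5\sqrt d,5\sqrt d]$ before testing. This does not affect the conditioned queries. Next, before clipping, round $Uq$ to a uniformly shifted grid of spacing $\delta^2$. Averaged over the shift, rounding adds an independent vector $u$, uniform in $[-\delta^2/2,\delta^2/2]^d$. By Jensen's inequality, the density of $\delta g+u$ is everywhere at least
$$\exp\left(-\frac{\mathbb E\|u\|^2}{2\delta^2}\right)\ge e^{-\delta^2d}$$
times the density of $\delta g$.

Fix the best shift and keep the contents of the leaves. The result is a coarse $s$-sparse tree, since $10\sqrt d/\delta^2+3\le(\ln n)^3$. Moreover,
$$\Pr(\text{original tree succeeds})\le3e^{\delta^2d}\,\Pr(\text{coarse tree succeeds on a raw query}).\tag{2}$$

**Step 3: uniform convergence.** For a coarse tree, let $\mathcal A$ be the family of its maximal nonempty small cells. These cells and the large leaves partition $\mathbb R^d$.

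A *cylinder* specifies the intervals of $s$ coordinates. There are at most $G=(\ln n)^{4s}\le n^{1/10}$ cylinders. Every cell is the complement of a union of cylinders. Hence there are at most $2^G$ possible cells in terms of interval indices, and a strictly decreasing chain of nonempty cells has at most $G$ members.

A tree has at most $e^{7d}\le n^{1/4}$ minimal large cells, and therefore at most $n^{1/4}G$ distinct large cells. Each member of $\mathcal A$ is one of the two parts of a large cell. So $|\mathcal A|\le2n^{1/4}G$, and there are at most $2^{2n^{1/4}G^2}$ possibilities for $\mathcal A$ in terms of interval indices.

Consider, over all $U$ and all coarse trees, the events
$$H=\{(q,q'):\ Uq\text{ and }Uq'\text{ lie in the same member of }\mathcal A\}.$$
The interval indices are determined by at most $d(\ln n)^3$ halfspaces. Each halfspace divides $2n$ given points in at most $(2n+1)^{d+1}$ ways. Thus these events induce at most $\Pi=e^{\sqrt n}$ patterns on any $n$ pairs.

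The Vapnik–Chervonenkis inequality [6, Chapter 3] states that, for $n$ independent samples and such a class, the expected maximum deviation of empirical frequency from probability is at most $2\sqrt{2\ln(2\Pi)/n}\le4n^{-1/4}$. Apply it to the pairs $(p_j+\delta g_j,\,p_j+\delta g_j')$, where the $g_j,g_j'$ are independent standard Gaussians. By Jensen's inequality, averaging the empirical frequencies over these Gaussians does not increase the expected maximum deviation. Lemma 8 and rotation invariance give $\Pr(H)\le15e^{-\Lambda/1024}$.

So, with probability at least $1/2$ over $S$, every coarse tree and every $U$ satisfy
$$\frac1n\sum_j\alpha_j\le15e^{-\Lambda/1024}+8n^{-1/4},\qquad\text{where}\quad\alpha_j=\sum_{A\in\mathcal A}\Pr\nolimits_g\big(U(p_j+\delta g)\in A\big)^2.\tag{3}$$
Fix a dataset for which (3) holds and at least half the points are usable.

**Step 4: conclusion.** The large leaves store at most $n^{3/4}$ points. Any other point $p_j$ can be found only through at most $L$ members of $\mathcal A$. By Cauchy–Schwarz, its raw query succeeds with probability at most $\sqrt{L\alpha_j}$. By (3) and concavity, a coarse tree succeeds on a raw query with probability at most
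$$n^{-1/4}+\sqrt{23L}\,e^{-\Lambda/2048}\le6\sqrt L\,e^{-\Lambda/2048}.$$
By (2), the original tree succeeds with probability at most $18\sqrt L\,e^{-\Lambda/4096}$. ∎

**Corollary 6.** *Let $n$ be large, $n_0\le\sqrt n$ and $s\le\ln n/(40\ln\ln n)$. Require success probability $2/3$ for every dataset and every query of gap at least $c$. The following hold both with and without preconditioning.*

*(a) For fixed $s$ and $c\ge2^{16}\sqrt s$, the optimal number of $s$-sparse trees is $n^{\Theta(1/(c\sqrt s))}$.*

*(b) For fixed $c\ge2^{16}$, sparsity $\Theta(c^2)$ is necessary and sufficient for $n^{O(1/c^2)}$ trees.*

*(c) The least gap at which one randomized tree suffices is $\Theta(\log n/\sqrt s)$.*

*Proof.* The upper bounds follow from independent copies of the tree in Theorem 1, with $s=\lfloor c^2/2^{32}\rfloor$ for (b). Theorem 5 applies to randomized trees by averaging, and to forests by a union bound. This gives (a). It also shows that an exponent $O(1/c^2)$ with $s\le c^2$ forces $\sqrt s=\Omega(c)$, which gives (b). For (c), apply Theorem 5 with $c=\ln n/(C'\sqrt s)$ and $C'$ a large constant. ∎

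The proof of Theorem 5 uses Lemma 8, which rests on Lemma 7. Fix $h>0$ and put $\eta=1/(16s)$. *Sparse noise* $\xi$ has independent coordinates, equal to $h$ and to $-h$ with probability $\eta$ each, and to $0$ otherwise. Write $\xi_K$ for $\xi$ with the coordinates outside $K$ set to zero.

For $y\in A$, let $b(y)$ count the coordinates $i$ for which $y+he_i$ or $y-he_i$ lies outside $A$. Call $(y,\xi)$ *$t$-rigid* if some $K\subseteq\operatorname{supp}\xi$ with $|K|\ge t$ satisfies $y-\xi_{K'}\notin A$ for every nonempty $K'\subseteq K$.

**Lemma 7.** *Let $A$ have width $s$, and let $t>0$.*

*(a) For every $x$, the probability that $x+\xi\in A$ and $(x+\xi,\xi)$ is $t$-rigid is at most $7^{-t}$.*

*(b) For every $y\in A$ with $b(y)\ge64st$, the probability that $(y,\xi)$ is not $t$-rigid is at most $e^{-t/4}$.*

**Lemma 8.** *Let $0<\delta\le2^{-10}/\sqrt s$, and let $\mathcal A$ be a finite family of disjoint small Borel sets of width $s$. Let $p\sim N(0,(1-\delta^2/2)I)$ and $g,g'\sim N(0,I)$ be independent. Then $p+\delta g$ and $p+\delta g'$ lie in the same member of $\mathcal A$ with probability at most*
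$$15\exp\left(-\frac{\delta d}{1024\sqrt s}\right).$$

## 5 Conclusion

We have shown that the optimal exponent for partition trees reading $s$ coordinates per split is $\Theta(1/(c\sqrt s))$. The rate runs from $1/c$ for $k$-d trees to the hashing rate $1/c^2$ at $s=\Theta(c^2)$. It is attained without preconditioning, and no orthogonal preconditioner improves its order.

The constants are large and have not been optimized, and we report no experiments. For $s\ge4$ our tests are nonlinear, and our bound on routing time is exponential in $s$. Whether sparse hyperplanes can attain the same rate is open. The lower bound assumes one path per tree and one $d\times d$ rotation per tree, so it does not address backtracking or maps into a higher dimension.

## Supplementary Material

### A Proof of Lemma 3

Atoms with word $I$ that accept $x$ arrive at rate $\rho_x(I)=w_I(x)/w_J(x)$. This is proportional to $P_x^\ell(I)$, which proves (a). The first atom accepting $x$ or $y$ accepts both with probability
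$$\frac{\sum_I\min(\rho_x(I),\rho_y(I))}{\sum_I\max(\rho_x(I),\rho_y(I))}.\tag{4}$$

Let $v(x)$ be the entrywise square root of $w(x)$. Checking each coordinate gives
$$\|x-y\|/\sqrt2\le\|v(x)-v(y)\|\le\|x-y\|.$$
Also $\|v(x)\|\ge R$ always, and $\|v(x)\|^2\le2R^2$ for $x\in X$. If $\vartheta$ is the angle between $v(x)$ and $v(y)$, then
$$\sum_I\sqrt{P_x^\ell(I)P_y^\ell(I)}=\cos^\ell\vartheta.$$

(b) The numerator of (4) is at most $\sqrt{\|\rho_x\|_1\|\rho_y\|_1}\cos^\ell\vartheta$, and the denominator is at least $\max(\|\rho_x\|_1,\|\rho_y\|_1)$. So (4) is at most $\cos^\ell\vartheta$. Both $v(x)$ and $v(y)$ have entry $R$ at index $0$. Lagrange's identity therefore gives
$$4R^4\sin^2\vartheta\ge\|v(x)\|^2\|v(y)\|^2\sin^2\vartheta\ge R^2\|v(x)-v(y)\|^2\ge R^4/8 .$$
Hence $\cos^\ell\vartheta\le(31/32)^{\ell/2}\le e^{-\ell/64}$.

(c) In a good draw, the atom of $p$ accepts $q$ and no earlier atom does. So $q$ reaches the group of $p$. For empty $J$ and $\ell=1$, (4) and Cauchy–Schwarz give
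$$\pi(J)\le\frac{\|w(p)-w(q)\|_1}{\max(\|v(p)\|,\|v(q)\|)^2}\le\frac{r\,(\|v(p)\|+\|v(q)\|)}{\max(\|v(p)\|,\|v(q)\|)^2}\le\frac{2r}R .$$

For the pair $p,q$ we have $\sin\vartheta\le r/R$. By Cauchy–Schwarz,
$$D:=\|P_p^\ell-P_q^\ell\|_1\le2\sqrt{1-\cos^{2\ell}\vartheta}\le2\sqrt\ell\,r/R.$$
For $J$ of length $\ell$, put $\beta=P_q^\ell(J)/P_p^\ell(J)$. If $\beta>0$, then (1) and (4) yield
$$\pi(J)\le\frac{\|\rho_p-\rho_q\|_1}{\|\rho_q\|_1}=\|\beta P_p^\ell-P_q^\ell\|_1\le|\beta-1|+D.$$
The final bound holds trivially when $\beta=0$. Since $\mathbb E_{J\sim P_p^\ell}|\beta-1|\le D$, the claim follows. ∎

### B Proof of Lemma 4

First ignore the restart in line 10. By Lemma 3(a), the reference of $p$ has law $P_p^\ell$ when its length is $\ell$. By Lemma 3(c), the probability that some warm-up draw for the group of $p$ is not good is at most
$$\Big(2+\sum_{\ell=1,2,4,\dots,k/2}4\sqrt\ell\Big)\frac rR\le10\sqrt k\,\frac rR .$$
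For $k=1$ there is no warm-up.

Let $J$ be the final reference of $p$. Set $V=1-\pi(J)$ if all these warm-up draws are good, and $V=0$ otherwise. Then $\mathbb EV\ge1-14\sqrt k\,r/R$. Given the warm-up, the $T$ main draws for the group of $p$ are good independently. By Jensen's inequality, $q$ stays with $p$ with probability at least
$$\mathbb EV^T\ge(1-14\sqrt k\,r/R)^T\ge\alpha:=\exp(-28\sqrt k\,Tr/R).$$
Since $T\le256\ln m/k+1$ and $r/R\le2^{-15}/\sqrt k$, we have $\alpha\ge1/m$.

By Lemma 3(b), a restart has probability at most $\binom m2e^{-kT/64}\le\varepsilon:=1/(2m^2)$. Conditioned on no restart, $q$ stays with $p$ with probability at least
$$1-\frac{1-\alpha}{1-\varepsilon}\ge\alpha^2,$$
where we used $\alpha\ge\varepsilon/(1-\varepsilon)$. Substituting the bound on $T$ and $s/4\le k\le s$ finishes the proof. ∎

### C Proof of Lemma 7

Fix one witness for each point outside $A$.

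(a) Suppose the event occurs, and put $y=x+\xi$. Passing to a subset, choose a set $K$ as in the definition of rigidity with $|K|=\tau=\lceil t\rceil$. Let $\zeta=\xi-\xi_K$.

We recover $\xi$ from $\zeta$ in $\tau$ steps, starting at $x+\zeta$. While a nonempty set $K'\subseteq K$ remains to be restored, the current point $y-\xi_{K'}$ is outside $A$. Since $y\in A$, the witness of the current point meets $K'$. Name one coordinate in this intersection, together with its sign, and restore it. There are at most $2s$ choices at each step.

Thus each $\zeta$ arises from at most $(2s)^\tau$ vectors $\xi$. Each of them has probability $(\eta/(1-2\eta))^\tau\Pr(\zeta)$. Summing over $\zeta$ gives at most $(2s\eta/(1-2\eta))^\tau\le7^{-t}$.

(b) For each pivotal coordinate $i$, choose $u_i\in\{-h,h\}$ with $y-u_ie_i\notin A$, and let $Q_i$ be the witness of that point. Note that $i\in Q_i$. Join distinct pivotal coordinates $i,j$ if $j\in Q_i$ or $i\in Q_j$. Every induced subgraph of this graph has a vertex of degree less than $2s$.

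Start with $K=\emptyset$. Repeatedly choose such a vertex $i$ in the remaining graph and reveal $\xi_i$. If $\xi_i=u_i$, add $i$ to $K$ and delete $i$ and its neighbors. Otherwise delete only $i$.

The final set $K$ is independent in the graph. So for $i\in K'\subseteq K$, the point $y-\xi_{K'}$ agrees with $y-u_ie_i$ on $Q_i$ and lies outside $A$. It remains to bound $\Pr(|K|<t)$.

If $|K|<t$, at least $b(y)-2st\ge32st$ coordinates were revealed. The reveals are independent trials with success probability $\eta$, and we extend them to an infinite sequence. Among the first $\lceil32st\rceil$ trials, the expected number of successes is at least $2t$. By the Chernoff bound, fewer than $t$ occur with probability at most $e^{-t/4}$. ∎

### D Proof of Lemma 8

Put $h=\delta\sqrt s\le2^{-10}$, $\Lambda=hd/s$ and $\sigma^2=2\delta^2/(1-\delta^2/2)$. Let $\gamma$ be the standard Gaussian density, let $\psi=\sqrt\gamma$, and define the positive semidefinite quadratic form
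$$\mathcal G(f)=\mathbb E_{v\sim N(0,\sigma^2I)}\int f(x)f(x+v)\,dx.$$
We use the identity
$$\psi(x)\psi(x+v)=\gamma(x+v/2)\,e^{-\|v\|^2/8}.\tag{5}$$

The midpoint and difference of $q=p+\delta g$ and $q'=p+\delta g'$ are independent, with laws $N(0,I)$ and $N(0,2\delta^2I)$. Since $1/\sigma^2+1/4=1/(2\delta^2)$, identity (5) gives
$$\Pr(q,q'\in A)=(1-\delta^2/2)^{-d/2}\,\mathcal G(\psi1_A)\le e^{\delta^2d}\,\mathcal G(\psi1_A).\tag{6}$$

Call a coset of $h\mathbb Z^d$ *heavy for $A$* if it contains more than $(9h)^{-d}$ points of $A\cap\mathcal B$, and *light* otherwise. Split $A$ accordingly into $A^{\rm hv}$ and $A^{\rm lt}$. Then
$$\mathcal G(\psi1_A)\le2\mathcal G(\psi1_{A^{\rm hv}})+2\mathcal G(\psi1_{A^{\rm lt}}).\tag{7}$$

**Heavy cosets.** A uniformly random coset contains on average at most $(25h)^{-d}$ points of $A\cap\mathcal B$. So the heavy cosets form at most a fraction $(9/25)^d\le e^{-d}$ of the torus $\mathbb R^d/h\mathbb Z^d$.

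Let $f=\psi1_{A^{\rm hv}}$, and define $\bar f$ on the torus by $\bar f(\Gamma)^2=\sum_{x\in\Gamma}f(x)^2$. Then $\|\bar f\|_2=\|f\|_2$. By Cauchy–Schwarz, $\mathcal G(f)$ is at most the same form evaluated at $\bar f$ on the torus.

On the torus, the frequency $j\in\mathbb Z^d$ has multiplier $\exp(-2\pi^2\sigma^2\|j\|^2/h^2)$. This is at most $e^{-d/s}$ when $\|j\|^2>d/8$. The number of remaining frequencies is at most
$$e^{d/4}\Big(\sum_{i\in\mathbb Z}e^{-2i^2}\Big)^d\le e^{d/2}.$$
By Cauchy–Schwarz and the bound on the support of $\bar f$, each frequency carries at most an $e^{-d}$ fraction of $\|\bar f\|_2^2$. Summing over the disjoint sets $A$ gives
$$\sum_A\mathcal G(\psi1_{A^{\rm hv}})\le e^{-d/s}+e^{-d/2}\le2e^{-\Lambda}.\tag{8}$$

**Light cosets: passing to sparse noise.** The Fourier multiplier of one coordinate of $\xi$ satisfies
$$1-2\eta(1-\cos h\omega)\ge e^{-2\eta h^2\omega^2}\ge e^{-\sigma^2\omega^2/2}.$$
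Define the measure $\nu(dx,\xi)=\psi(x)\psi(x+\xi)\,dx\,\Pr(\xi)$. Let $W$ be the event that $x$ and $x+\xi$ lie in the same set $A^{\rm lt}$. By Plancherel's theorem,
$$\sum_A\mathcal G(\psi1_{A^{\rm lt}})\le Z:=\nu(W).$$
We claim that
$$Z\le2e\cdot e^{-\Lambda/512}.\tag{9}$$

We may assume $Z\ge2e^{-3d}$. Compute $b(y)$ with respect to the member of $\mathcal A$ containing $y$. Let $\bar b$ be the mean of $b(x+\xi)$ under $\nu$ conditioned on $W$. By the symmetry $(x,\xi)\mapsto(x+\xi,-\xi)$, this is also the conditional mean of $b(x)$. We bound $\bar b$ from both sides.

**Upper bound on $\bar b$.** Let $\nu_1$ be the probability law under which $x\sim\gamma$ is independent of $\xi$. Let $\nu_2$ be the law under which $x+\xi\sim\gamma$ is independent of $\xi$. By Cauchy–Schwarz, $\nu(E)\le\sqrt{\nu_1(E)\nu_2(E)}$ for every event $E$.

Split the event $W\cap\{b(x+\xi)\ge64st\}$ according to whether $(x+\xi,\xi)$ is $t$-rigid. On $W$, either endpoint determines $A$. Lemma 7(a) therefore bounds the $\nu_1$-measure of the rigid part, and Lemma 7(b) bounds the $\nu_2$-measure of the other part. Hence
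$$\nu\big(W\cap\{b(x+\xi)\ge64st\}\big)\le7^{-t/2}+e^{-t/8}\le2e^{-t/8}.$$
Integrating the tail,
$$\bar b\le\int_0^\infty\min\left(1,\frac{2e^{-u/(512s)}}Z\right)du=512s\ln\frac{2e}Z.\tag{10}$$

**Lower bound on $\bar b$.** The Loomis–Whitney inequality [9] states that, for a finite $E\subset\mathbb Z^d$, the sizes of its $d$ projections along the axes have product at least $|E|^{d-1}$. Each axis-parallel line meeting $E$ contains at least two edges leaving $E$. By the arithmetic–geometric mean inequality, at least $2d|E|^{1-1/d}$ edges leave $E$.

Fix $A$, $\xi$, and a coset $\Gamma$ that is light for $A$. Let $F=A\cap(A-\xi)\cap\Gamma$ and $\gamma_0=(2\pi)^{-d/2}e^{-8d}$. Write $m=x+\xi/2$, and define on $\Gamma$
$$f(x)=(\gamma(m)-\gamma_0)_+\,1_F(x).$$
If $f(x)>0$, then $\|m\|<4\sqrt d$, and so $x\in A\cap\mathcal B$. Thus the support of $f$ has at most $(9h)^{-d}$ points. Apply the edge bound to the level sets of $f$ and integrate. With $x'\sim x$ ranging over lattice neighbors, this gives
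$$18hd\sum_xf(x)\le\sum_x\sum_{x'\sim x}(f(x)-f(x'))_+ .$$

Consider $x$ with $f(x)>0$. At most $2b(x)+2b(x+\xi)$ of its neighbors lie outside $F$, and each contributes at most $\gamma(m)$. A neighbor $x\pm he_i$ inside $F$ contributes at most $\gamma(m)(\pm hm_i+h^2/2)_+$. These latter contributions total at most $\gamma(m)(h\|m\|_1+h^2d)\le5hd\,\gamma(m)$. Consequently,
$$18hd\sum_{x\in F}\big(\gamma(m)-\min(\gamma(m),\gamma_0)\big)\le\sum_{x\in F}\gamma(m)\big(2b(x)+2b(x+\xi)+5hd\big).$$

Multiply by $e^{-\|\xi\|^2/8}\Pr(\xi)$, integrate over the light cosets, and sum over $A$ and $\xi$. We have
$$\int\min(\gamma,\gamma_0)\le\int\sqrt{\gamma\gamma_0}=2^{d/2}e^{-4d}\le e^{-3d}\le Z/2.$$
Using (5), we obtain $9hd\,Z\le(4\bar b+5hd)Z$. Thus $\bar b\ge hd$. Together with (10), this proves (9).

Finally, combine (6)–(9). Since $\delta^2d=h\Lambda\le\Lambda/1024$, the probability in the lemma is at most
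$$e^{\delta^2d}\left(4e^{-\Lambda}+4e\cdot e^{-\Lambda/512}\right)\le15e^{-\Lambda/1024}.\qquad∎$$
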